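# Deferred Resolution: Tight Query Bounds for Multi-Draft Speculative Sampling with Arbitrary Drafters

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-draft speculative sampling, a verifier receives $n$ draft tokens and must output a token with the target distribution, choosing one of the drafts as often as possible. The best verifier solves an optimal transport linear program over all $V^n$ draft tuples, where $V$ is the vocabulary size. Global resolution (Thomas & Pal, 2025) approximates this verifier for i.i.d. drafts. In this work, we determine how far its guarantee can be extended to arbitrary draft distributions. We count the expected number of drafter forward passes needed to come within $\epsilon$ of both the target distribution and the optimal acceptance rate. Reading the entire drafter takes $\Theta(V^{n-1})$ passes. For every fixed $n\ge2$, we prove that the optimal count is
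$$\min\Big\{V/\epsilon^2,\ \ V^2/\epsilon,\ \ V^{n/2+1}\sqrt{\log(1/\epsilon)},\ \ V^{n-1}\Big\}$$
up to powers of $\log V$, and up to a constant factor when $\epsilon\le V^{-n}$. Thus an exactly optimal verifier must read a constant fraction of the drafter, while an inverse polynomial loss in acceptance roughly halves the exponent. Our lower bounds allow biased outputs and unlimited computation. The matching verifier preserves the target distribution exactly.

## 1 Introduction

A large language model normally spends one forward pass on each token it generates. Speculative sampling (Chen et al., 2023; Leviathan et al., 2023) saves passes by letting a cheap drafter guess the next token. A verifier then keeps or replaces the guess so that the output has the target distribution. In the **single-step, multi-draft** setting, the drafter makes $n$ guesses for the same position, and a step succeeds if any of them is kept.

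Sun et al. (2023) showed that the best verifier is an **optimal transport (OT)** between the draft and target distributions. Its linear program, the **OTLP**, has $V^{n+1}$ variables. Hu et al. (2025) expressed the optimal value as a minimum over subsets of the vocabulary. Thomas & Pal (2025) then recovered the transport itself. For i.i.d. drafts, their global resolution algorithm approximates it to any accuracy by convex minimization in at most $V$ variables.

For an arbitrary draft distribution, their solver is a max-flow computation with one vertex per draft tuple. They argue informally in their Section 6 that this is unlikely to be improved, since the capacities of that network are unconstrained. Their argument concerns computing the whole transport. A verifier needs only one sample from one slice of it, and global resolution itself tolerates a small error. This leaves open what it costs to give the same guarantee for every drafter.

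**Our main contribution is an unconditional lower bound on this cost, which is tight up to powers of $\log V$ for every fixed number of drafts and every accuracy.** Specifically:

- We construct two families of hard drafters. A bipartite family gives a bound that is sharp up to a constant when $\epsilon\le V^{-n}$. At $\epsilon=0$, it proves a query version of the barrier that Thomas & Pal anticipated. A path family covers all larger $\epsilon$.
- We match these bounds with a lossless verifier, **deferred resolution**. It rests on a new fact about transport problems: most of an optimal plan can be fixed while the target marginal is still uncertain.
- We show that a verifier which queries the drafter before looking at the drafted tokens cannot attain this cost once $\epsilon$ is polynomially smaller than $1/V$. For $n\geq5$ and $\epsilon=V^{-n}$, it needs about $V^{n-1}$ passes, although about $V^{n/2+1}$ suffice.

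## 2 Related Work

Efficient multi-draft verifiers generally exploit the form of the drafter. Examples include K-SEQ (Sun et al., 2023), importance-weighted selection (Khisti et al., 2025), greedy drafting (Hu et al., 2025), global resolution, and the optimal sequential verifier of Chen et al. (2026). Thomas et al. (2026) and Weng et al. (2026) study multi-step extensions. We are not aware of earlier query lower bounds for verifying an arbitrary drafter.

Hiding a real sample among simulated ones and solving the resulting finite matching problem preserves a marginal exactly. This is the replica–surrogate method of Hartline et al. (2011); see also Dughmi et al. (2017). The same averaging appears in minibatch optimal transport (Fatras et al., 2020; Jeon, 2026). It readily gives the $V/\epsilon^2$ term of our upper bound, and we claim no novelty for that term. To stop earlier, we borrow sample doubling from Bernoulli factories (Keane & O'Brien, 1994; Nacu & Peres, 2005) and dyadic blocks from hierarchical matching (Holroyd et al., 2009). Our new step is deciding which matches are safe to make early. Its proof adapts the vertex-by-vertex pruning of Lovász (1973).

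Our path family uses moment matching (Lepski et al., 1999; Cai & Low, 2011), which also underlies lower bounds for estimating $L_1$ distances (Valiant & Valiant, 2011; Jiao et al., 2018). Those bounds do not transfer directly, because a verifier may do the expensive estimation only on rare inputs. Our constructions control how often it is forced to do so.

## 3 Background on Optimal Verification

### 3.1 The OTLP and Subset Selection

Let $\mathcal V$ be a vocabulary of size $V\ge2$, let $p$ be the target distribution on $\mathcal V$, and let $p_{\rm draft}$ be a distribution on $\mathcal V^n$. The **optimal acceptance rate** $\alpha^*$ is the maximum of $\Pr[Y\in\mathrm{set}(\omega)]$ over all couplings of $\omega\sim p_{\rm draft}$ and $Y\sim p$.

**Theorem 3.1 (Hu et al., 2025).** *Let $\psi(H)=p(H)-p_{\rm draft}(H^n)$, and let $H^*$ minimize $\psi$ over $H\subseteq\mathcal V$. Then $\alpha^*=1+\psi(H^*)$.*

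For sets $H,A\subseteq\mathcal V$ and a token $i$, define
$$g_H(A,i)=\mathbf 1[i\in H]+\mathbf 1[A\not\subseteq H]-\mathbf 1[i\in A].$$
This is nonnegative, because $i\in A$ implies $i\in H$ or $A\not\subseteq H$. For $\omega\sim p_{\rm draft}$ and any output $Y$,
$$\mathbb E\,g_H(\mathrm{set}(\omega),Y)=\Pr[Y\in H]+1-p_{\rm draft}(H^n)-\Pr[Y\in\mathrm{set}(\omega)].\tag{1}$$
In particular, $g_{H^*}$ vanishes on the support of every OT. This is the complementary slackness condition used by Thomas & Pal (2025).

### 3.2 The Query Model

A **drafter** specifies a distribution $q(\cdot\mid z)$ for the next draft token, for each list $z$ of fewer than $n$ earlier draft tokens. Every $p_{\rm draft}$ has this form. A **query**, or forward pass, returns the whole vector $q(\cdot\mid z)$ for a chosen $z$. Sampling a tuple or evaluating its probability takes $n$ queries. Reading the entire drafter takes at most $2V^{n-1}$.

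A **verifier** receives $p$ and $\omega\sim p_{\rm draft}$, makes randomized adaptive queries, and outputs a token $Y$. It is **$\epsilon$-accurate** if, for every target and every drafter,
$$\mathrm{TV}(\mathrm{law}(Y),p)\le\epsilon,\qquad \Pr[Y\in\mathrm{set}(\omega)]\ge\alpha^*-\epsilon.$$
It is **lossless** if $Y\sim p$ exactly. For comparison, global resolution with threshold $\tau$ meets both inequalities with $\epsilon=10\tau$ on i.i.d. drafters, provided it does not terminate early.

The **cost** of a verifier is its expected number of queries on the worst target and drafter. We write $\mathcal C(V,n,\epsilon)$ for the infimum of the cost over $\epsilon$-accurate verifiers.

Throughout, logarithms are natural, $x_\pm=\max\{\pm x,0\}$, and $|x|$ denotes the sum of the entries of a nonnegative array. Constants in $\Omega_n$ and $\Theta_n$ depend only on $n$. Unless stated otherwise, other constants are absolute.

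## 4 The Cost of Optimal Verification

Define
$$m=\min\{V^{n-1},\,V/\epsilon^2\},\qquad \Gamma=\min\Big\{m,\ \sqrt{V^3m\log(V/\epsilon)}\Big\},$$
with $\Gamma=m=V^{n-1}$ when $\epsilon=0$.

**Theorem 4.1 (Query Complexity).** *There are constants $V_0$ and $\epsilon_0>0$ such that, for all $n\ge2$, $V\ge V_0$ and $0\le\epsilon\le\epsilon_0$,*
$$\Omega_n\big(\Gamma/\log^{3/2}V\big)\ \le\ \mathcal C(V,n,\epsilon)\ \le\ O(n\Gamma).$$
*If $\epsilon\le V^{-n}$, then $\mathcal C(V,n,\epsilon)=\Theta_n(\Gamma)$. A lossless verifier attains the upper bound.*

For $n\le4$ and $\epsilon\le V^{-n}$, reading the whole drafter is therefore optimal up to a constant. From five drafts on, there are five regimes.

| Accuracy | Expected forward passes |
|---|---|
| $1/V\le\epsilon\le\epsilon_0$ | $\widetilde\Theta(V/\epsilon^2)$ |
| $V^{1-n/2}\le\epsilon\le1/V$ | $\widetilde\Theta(V^2/\epsilon)$ |
| $V^{-n}\le\epsilon\le V^{1-n/2}$ | $\widetilde\Theta(V^{n/2+1})$ |
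| $\exp(-V^{n-4})\le\epsilon\le V^{-n}$ | $\Theta\big(V^{n/2+1}\sqrt{\log(1/\epsilon)}\big)$ |
| $0\le\epsilon\le\exp(-V^{n-4})$ | $\Theta(V^{n-1})$ |

*Table 1: The optimal cost for fixed $n\ge5$ and large $V$. Constants depend on $n$, and tildes hide powers of $\log V$.*

The savings below $m$ require adapting the effort to the drafted tuple. Call a verifier **oblivious** if it finishes its queries before looking at $\omega$. This includes any method that first fits parameters for the whole transport and then evaluates them at $\omega$.

**Theorem 4.2 (Oblivious Verifiers).** *In the range of Theorem 4.1, every oblivious $\epsilon$-accurate verifier has cost $\Omega_n(m/\log V)$. The same bound holds for the maximum number of queries of any $\epsilon$-accurate verifier.*

Appendix E derives both theorems from the results of the next two sections.

## 5 Lower Bounds by Complementary Slackness

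In this section, we build drafters that are hard to tell apart but require different outputs on the same tuple. We first show how outputs are forced, then how to hide information from forward passes, and finally describe the two hard families.

### 5.1 Forced Outputs

Say that a run **crosses** $H$ if $\omega\notin H^n$ and $Y\notin\mathrm{set}(\omega)\setminus H$. On such a run, $g_H(\mathrm{set}(\omega),Y)\ge1$. Equation (1) and Theorem 3.1 immediately give the following.

**Lemma 5.1 (Crossing).** *For every $H\subseteq\mathcal V$, an $\epsilon$-accurate verifier crosses $H$ with probability at most $\psi(H)-\psi(H^*)+2\epsilon$.*

### 5.2 Seeded Drafters

Set aside a set $\mathcal W$ of $\lceil V/2\rceil$ tokens with target probability zero, and call the other tokens **real**. Put $J=\lceil V/2\rceil^{n-1}$. A **seeded drafter** has a public set of at most $J$ seeds in $\mathcal W^{n-1}$, and a hidden table $f$ from seeds to real tokens. It emits two kinds of tuples:

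- A **singleton** is a tuple $(z,f(z))$. All seeds $z$ have the same public probability.
- A **pair** $\{x,y\}$ of real tokens is the tuple $(x,y,\dots,y)$. Each pair has a public probability.

Conditionals at lists of probability zero are fixed independently of $f$. Thus only the conditionals at seeds depend on $f$, and **each query reveals at most one table entry**. Receiving a pair reveals nothing about $f$.

Since $p(\mathcal W)=0$, some minimizer of $\psi$ contains $\mathcal W$. We only use sets $H\supseteq\mathcal W$, for which $(z,f(z))\in H^n$ exactly when $f(z)\in H$.

### 5.3 The Bipartite Family

Take all pairs $\{a_i,b_j\}$ of a complete bipartite graph, with a target that forces each pair to its endpoint $a_i$. Changing a few table entries from $b_j$ to $a_i$ forces the single pair $\{a_i,b_j\}$ the other way. Before answering on any pair, the verifier must rule out the alternative belonging to that pair, which means reading a constant fraction of the table. There are order $V^2$ pairs when $n\ge3$, so this happens often. The proof is in Appendix A.

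**Theorem 5.2 (Small Error).** *For $n\ge2$, $V\ge2^{14}$ and $0\le\epsilon\le V^{-n}$,*
$$\mathcal C(V,n,\epsilon)=\Omega_n\Big(\min\big\{V^{n-1},\ V^{n/2+1}\sqrt{\log(1/\epsilon)}\big\}\Big).$$
*This holds even if accuracy is required only on instances with $\alpha^*=1$.*

### 5.4 The Path Family

At larger $\epsilon$, a verifier can afford to answer one light pair incorrectly. We therefore make many pairs depend on the same hard question. A group of tokens passes its excess draft mass into one end of a long path of pairs. The size of this excess determines which endpoint every pair on the path must receive. It is a sum of positive parts of unknown biases, which is hard to estimate. The proof is in Appendix B.

**Theorem 5.3 (Moderate Error).** *There is a constant $\kappa_0\ge2$ with the following property. Let $n\geq2$, let $U\le V/2$ be an integer, and let $\epsilon>0$. Suppose that $U/\epsilon^2\le J$ and $\kappa:=\min\{U,1/\epsilon\}\ge\kappa_0$.*

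*Then there are a target, a seeded drafter with a random table, and a fixed set $\Pi$ of pairs of total probability $\Omega(\kappa\epsilon)$, such that the following holds. Conditioned on $\omega\in\Pi$, every $\epsilon$-accurate verifier makes $\Omega\big(U/(\epsilon^2\log\kappa)\big)$ queries with probability at least $1/3$.*

## 6 A Matching Verifier via Deferred Resolution

Deferred resolution has three steps.

1. We place $\omega$ at a random position in a list of about $V/\epsilon^2$ independent drafts. The other drafts are generated only when needed.
2. We build a transport plan for this list from the bottom up, over dyadic blocks. Each block fixes most of its mass and defers the rest to its parent.
3. We follow only the blocks containing $\omega$, and stop as soon as its output is determined.

The difficulty lies in step 2. A small block cannot identify $H^*$, yet its decisions must remain compatible with a plan whose loss is far below the block's own sampling error.

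### 6.1 Safe Partial Plans

An **instance** $(u,v)$ consists of finitely many rows $r$, with token sets $A_r$ and masses $u_r\ge0$, and a vector $v\in\mathbb R^{\mathcal V}_{\ge0}$ with $|v|=|u|$. A **plan** is a nonnegative matrix $C(r,i)$ with row sums $u$ and column sums $v$. In a **partial plan**, these are upper bounds. We write $\mathrm{val}(C)=\sum_r\sum_{i\in A_r}C(r,i)$, and call a plan optimal if it maximizes this value.

A change of total size $x$ in $v$ can force mass to move along a path through all tokens, which alters order $Vx$ of the optimal plan. We show that one reserve of this size can absorb a whole family of changes.

**Theorem 6.1 (Safe Partial Plan).** *Given an instance $(u,v)$ and $\eta\in\mathbb R_{\ge0}^{\mathcal V}$, one can find with $V+2$ max-flow computations a partial plan $F$ such that:*

1. *$|F|\ge|u|-6V|\eta|$.*
2. *For every $v'\ge0$ with $|v'|=|v|$ and $v'\ge v-\eta$, some optimal plan of $(u,v')$ is entrywise at least $F$.*

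The main ingredient is a statement about directed graphs. A **demand** is a real vector on the vertices with sum zero. It is **routable** if it is the net outflow of a flow that respects the capacities.

**Lemma 6.2 (Pruning).** *Take a capacitated directed graph with vertex weights $h\ge0$, and a vertex $b$. With one max-flow computation, the capacities of the arcs entering $b$ can be lowered to a total of at most $|h|$, so that every routable demand $d\le h$ remains routable.*

Both proofs are in Appendix C.

### 6.2 The Verifier and Its Guarantees

Let $T$ be the least power of two with $T\ge V/\epsilon^2$, and let $\lambda=\log(4TV/\epsilon)$. Consider tuples $\omega_1,\dots,\omega_T$ as rows, with $A_r=\mathrm{set}(\omega_r)$.

For each dyadic block $B\subseteq[T]$, we recursively define a matrix $P_B$ with row sums at most $1$ and column sums at most $|B|p$. Let $P_B^0$ stack the matrices of the two halves of $B$, with $P_B^0=0$ if $|B|=1$. The remaining instance is
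$$u_B(r)=1-\sum_iP_B^0(r,i),\qquad v_B(i)=|B|p(i)-\sum_{r\in B}P_B^0(r,i).$$
If $|B|<T$, let $F_B$ be its safe partial plan for $\eta_B(i)=\sqrt{2|B|p(i)\lambda}$. If $|B|=T$, let $F_B$ be an optimal plan. In both cases, set $P_B=P_B^0+F_B$. Ties are broken by a fixed rule, so $P_B$ depends only on the tuples in $B$.

> **Algorithm 1: Deferred Resolution**
>
> **Input:** target $p$, accuracy $\epsilon$, drafted tuple $\omega$. **Output:** a token.
>
> 1. Choose $r\in[T]$ uniformly and set $\omega_r=\omega$.
> 2. For each dyadic block $B\ni r$, from smallest to largest:
>    - Fill the empty positions of $B$ with independent drafts, caching all forward passes.
>    - Compute $F_B$.
>    - Return token $i$ with probability $F_B(r,i)/u_B(r)$. With the remaining probability, continue.

**Theorem 6.3 (Verifier Guarantee).** *Let $n\geq 2$ and $0<\epsilon\le1/2$. Algorithm 1 is lossless and has acceptance rate at least $\alpha^*-\epsilon$. The size $N$ of its last block satisfies*
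$$\Pr[N>t]\le9\sqrt{V^3\lambda/t}\quad\text{for every power of two }t,$$
*and its cost is $O(n\Gamma)$.*

The proof is in Appendix D. The algorithm uses the drafter only to draw samples. Its arithmetic work is polynomial in $n$, $V$ and $1/\epsilon$. For very small $\epsilon$, this work can be much larger than the number of forward passes.

## 7 Conclusion

We determined how many forward passes are needed to extend the guarantee of global resolution to arbitrary drafters. Exact optimality requires reading a constant fraction of the drafter. With inverse polynomial loss and $n\ge5$, the exponent $n-1$ falls to at most $n/2+1$, and this is best possible once $\epsilon\le V^{1-n/2}$.

These are worst-case bounds. They do not apply to restricted families, such as independent drafts, that a few forward passes determine completely. Future work could remove the logarithmic gap for $\epsilon>V^{-n}$, or reduce the arithmetic work to the query count.

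## Reproducibility Statement

This work is theoretical and has no experiments. Appendices A to E contain the remaining proofs. Beyond standard facts about max-flow and concentration, they use Theorem 3.1, a lemma of Cai & Low stated in Appendix B, and Gale's theorem stated in Appendix C.

## A The Bipartite Lower Bound

Here, we prove Theorem 5.2.

**Construction.** Set
$$k=\Big\lfloor\min\big\{V/4,\sqrt{J/2}\big\}\Big\rfloor,\quad s=\Big\lfloor\frac J{2k}\Big\rfloor,\quad \Delta=\Big\lfloor\min\Big\{\frac sk,\ \sqrt{\frac{s\log(1/\epsilon)}{16n}}\Big\}\Big\rfloor,$$
with $\log(1/0)=\infty$. The hypotheses give $s\ge k\ge64$ and $1\le\Delta\le s/4$. Put $\sigma=1/(2ks+k^2\Delta)$ and $w=\Delta\sigma$. Note that $\sigma\ge1/(3ks)$.

We use real tokens $a_1,\dots,a_k,b_1,\dots,b_k$, with target probabilities
$$p(a_i)=(s+k\Delta)\sigma,\qquad p(b_j)=s\sigma.$$
There are $2ks$ seeds, each of probability $\sigma$. Each pair $\{a_i,b_j\}$ has probability $w$.

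Under $\mathbb P_0$, the table is uniform among those containing each of these tokens exactly $s$ times. The law $\mathbb P_{ij}$ is defined in the same way, except that $a_i$ occurs $s+\Delta$ times and $b_j$ occurs $s-\Delta$ times.

**Forced outputs.** Under $\mathbb P_0$, send each singleton to its real token and each pair to its $a$-endpoint. The output has law $p$, so $\alpha^*=1$. The set $\mathcal W\cup\{b_1,\dots,b_k\}$ has $\psi=0$.

Under $\mathbb P_{ij}$, send $\{a_i,b_j\}$ to $b_j$ instead. Again the output has law $p$, so $\alpha^*=1$. The set $H=\mathcal W\cup\{a_i\}\cup\{b_l:l\ne j\}$ has $\psi(H)=0$, because $p(H)$ and $p_{\rm draft}(H^n)$ both equal $(ks+k\Delta)\sigma$.

Fix $i,j$ and condition on the input $\{a_i,b_j\}$. Applying Lemma 5.1 to each table and averaging gives
$$\mathbb P_0[Y\ne a_i]\le2\epsilon/w,\qquad \mathbb P_{ij}[Y=a_i]\le2\epsilon/w.\tag{2}$$

**Indistinguishability.** However the verifier chooses its seeds, the new entries it reads are successive draws without replacement from the multiset of table values. We may therefore generate the first $t=\lfloor ks/8\rfloor$ draws in advance, independently of its coins.

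Let $x$ and $y$ count the occurrences of $a_i$ and $b_j$ in these draws. Under $\mathbb P_0$, we have $\mathbb E(x+y)=t/k\le s/8$. Also, $x-y$ is a sum of $t$ centered, negatively correlated variables of variance $1/k$, so $\mathbb E(x-y)^2\le s/8$. By Markov's inequality, the event
$$\mathcal G=\{x+y\le s/2,\ \ |x-y|\le\sqrt s\}$$
has $\mathbb P_0[\mathcal G]\ge5/8$. On $\mathcal G$, the likelihood ratio of the draws under $\mathbb P_{ij}$ against $\mathbb P_0$ is
$$\prod_{l=0}^{x-1}\Big(1+\frac\Delta{s-l}\Big)\prod_{l=0}^{y-1}\Big(1-\frac\Delta{s-l}\Big)\ \ge\ \Big(1-\frac{4\Delta^2}{s^2}\Big)^{s/2}\Big(1-\frac{2\Delta}s\Big)^{\sqrt s}\ \ge\ e^{-1-8\Delta^2/s}.$$
The first inequality pairs factors with equal $l$. The second uses $1-u\ge e^{-2u}$ on $[0,1/2]$ and $4\Delta/\sqrt s\le1+4\Delta^2/s$.

The event that the verifier reads at most $t$ entries and outputs $a_i$ is determined by these draws and its coins. Combining the likelihood bound with (2),
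$$\mathbb P_0[\text{at most $t$ entries are read}]\le\frac38+\frac{2\epsilon}w\Big(1+e^{1+8\Delta^2/s}\Big).$$
The last term is zero if $\epsilon=0$. Otherwise, we have
$$1/w\le3ks\le2V^{n-1}\le2\epsilon^{-(n-1)/n},\qquad e^{8\Delta^2/s}\le\epsilon^{-1/(2n)}.$$
The last term is then at most $16\epsilon^{1/(2n)}\le16/\sqrt V\le1/8$.

**Cost.** On every pair, the verifier thus makes more than $t$ queries with $\mathbb P_0$-probability at least $1/2$. Averaged over tables, its expected number of queries is at least
$$k^2w\cdot\frac12\cdot\frac{ks}8\ \ge\ \frac{k^2\Delta}{48}.$$
For $n=2$, this is at least $k^2/48=\Omega(V)$. For $n\ge3$, we have $k=\lfloor V/4\rfloor$, $ks\ge J/4=\Omega_n(V^{n-1})$, and
$$k^2\Delta\ge\frac12\min\Big\{ks,\ \sqrt{k^3\cdot ks\cdot\log(1/\epsilon)/(16n)}\Big\}.$$
This is the claimed bound. ∎

## B The Path Lower Bound

Here, we prove Theorem 5.3, using the following result.

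**Lemma B.1 (Cai & Low, 2011, Lemma 1).** *For every even $d>0$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments of orders $0,\dots,d$, such that $\int|x|\,d\nu_1-\int|x|\,d\nu_0=2\delta_d$. Here $\delta_d$ is the best uniform error in approximating $|x|$ on $[-1,1]$ by a polynomial of degree at most $d$, and $d\delta_d$ tends to Bernstein's constant $0.280\ldots$*

Since the first moments agree, $\int x_+\,d\nu_1-\int x_+\,d\nu_0=\delta_d$.

**Parameters.** Let $k=\lfloor\kappa/180\rfloor$ and $G=\lfloor U/(4k)\rfloor$, so that $U/8\le Gk\le U/4$. Let $d$ be the least even integer with $2^d\ge8k$, and set
$$\mu=\frac1{6Gk},\quad w=\frac{60\epsilon}G,\quad M=\frac w{k\mu\delta_d}=\frac{360\epsilon}{\delta_d},\quad z_0=k\mu M\int x_+\,d\nu_0.$$
Choose $\kappa_0$ large enough that $k\ge2$ and $\delta_d\sqrt k\ge40$. Since $\epsilon\le1/(180k)$, we get $M\le2/(k\delta_d)\le1$, and hence $0\le z_0\le k\mu$.

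**Construction.** We use $G$ independent gadgets on disjoint tokens. Each has tokens $a_1,\dots,a_k$, $b_1,\dots,b_k$, $x_0,\dots,x_k$ and a uniform hidden bit $\beta$. Given $\beta$, its biases $\theta_1,\dots,\theta_k$ are independent, with $\theta_j/M\sim\nu_\beta$. Its ideal draft masses are as follows.

| Draft | Mass |
|---|---|
| singletons with real token $a_j$ | $\mu(1+\theta_j)$ |
| singletons with real token $b_j$ | $\mu(1-\theta_j)$ |
| each pair $\{a_j,x_0\}$ and each pair $\{b_j,x_k\}$ | $\mu$ |
| each path pair $\{x_{h-1},x_h\}$, $1\le h\le k$ | $w$ |

Its target probabilities do not depend on the hidden variables:
$$p(a_j)=2\mu,\quad p(b_j)=\mu,\quad p(x_0)=w+z_0,\quad p(x_k)=k\mu-z_0,\quad p(x_h)=w\ \ (0<h<k).$$
The gadgets have total mass $2/3+60k\epsilon\le1$ under both distributions. One further token $y$ receives the remaining target mass, and the pair $\{y,y\}$ receives the remaining draft mass. This uses $G(3k+1)+1\le U$ real tokens. Let $\Pi$ be the set of path pairs. It has probability $60k\epsilon=\Omega(\kappa\epsilon)$.

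The singletons have total mass $1/3$. Let $\rho$ be the normalized distribution of their real tokens. The actual drafter has $J$ seeds of probability $1/(3J)$ each, with table entries drawn independently from $\rho$. Let $\widehat\rho$ be the empirical distribution of the table.

Write $\psi^{\rm id}$ and $\psi$ for the subset functions of the ideal and actual drafters. On sets containing $\mathcal W$,
$$|\psi-\psi^{\rm id}|\le\tfrac13\mathrm{TV}(\widehat\rho,\rho),\qquad \mathbb E\,\mathrm{TV}(\widehat\rho,\rho)\le\tfrac12\sqrt{U/J}\le\epsilon/2.\tag{3}$$

**Forced outputs.** In one gadget, let $Z^\pm=\mu\sum_j(\theta_j)_\pm$. By the choice of $M$, we have $\mathbb E[Z^+\mid\beta]=z_0+\beta w$. The deviation $\zeta=|Z^+-z_0-\beta w|$ satisfies
$$\mathbb E\zeta\le\mu M\sqrt k=\frac{w}{\delta_d\sqrt k}\le\frac w{40}.$$

Assign the ideal draft mass as follows.

- Send each singleton to its real token.
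- Send $\mu(\theta_j)_+$ of $\{a_j,x_0\}$ to $x_0$, and the rest to $a_j$.
- Send $\mu(\theta_j)_+$ of $\{b_j,x_k\}$ to $b_j$, and the rest to $x_k$.
- Send $\{x_{h-1},x_h\}$ to $x_{h-1+\beta}$.

No $a_j$ and no interior path token exceeds its target probability. Token $b_j$ exceeds it by $\mu(\theta_j)_-$. The loads of $x_0$ and $x_k$ differ from their targets by $Z^+-z_0-\beta w$ and its negative. Moving all excess mass to the unfilled tokens gives a valid coupling. By Theorem 3.1,
$$-\min\psi^{\rm id}\le\sum_{\rm gadgets}(Z^-+\zeta).\tag{4}$$

Now fix $h\in[k]$. Let $H$ consist of $\mathcal W$ and the following tokens from each gadget.

- If $\beta=1$, take $x_0,\dots,x_{h-1}$, the $a_j$ with $\theta_j>0$, and the $b_j$ with $\theta_j\le0$. They contribute $z_0+w-Z^+-Z^-$ to $\psi^{\rm id}(H)$.
- If $\beta=0$, take $x_h,\dots,x_k$ and all $b_j$. They contribute $Z^+-z_0-Z^-$.

Each contribution is at most $\zeta-Z^-$. Together with (3) and (4), this gives
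$$\mathbb E\big[\psi(H)-\min\psi\big]\le2G\cdot\frac w{40}+\frac\epsilon3\le4\epsilon.$$

Call an output on $\{x_{h-1},x_h\}$ **wrong** if it differs from $x_{h-1+\beta}$. That token is the only endpoint outside $H$, so a wrong output crosses $H$. By Lemma 5.1, the crossing probability, averaged over the hidden variables, is at most $6\epsilon=Gw/10$. The $h$-th path pairs have total probability $Gw$, and $h$ was arbitrary. Hence
$$\Pr[\text{wrong}\mid\omega\in\Pi]\le1/10.\tag{5}$$

**Indistinguishability.** Given the biases, the new entries read by the verifier are independent samples from $\rho$. Each sample selects one of $Gk$ coins $(a_j,b_j)$ uniformly, and then a sign with mean $\theta_j$.

Let $t=\lfloor Gkd/(4eM^2)\rfloor$ and fix a gadget. We claim that the laws of $t$ samples under its two values of $\beta$ are within total variation distance $1/8$.

Condition on the sequence of selected coins, which is independent of all biases. The signs from other gadgets are independent of this gadget's bit and signs. Given $\beta$, the sign sequences of its $k$ coins are independent. For a coin tossed $s$ times, the density of its signs $\xi\in\{\pm1\}^s$ relative to the uniform distribution is
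$$\sum_{I\subseteq[s]}\mathbb E\big[\theta^{|I|}\mid\beta\big]\prod_{l\in I}\xi_l.$$
The coefficients for the two values of $\beta$ agree when $|I|\le d$, and otherwise differ by at most $2M^{|I|}$. By Cauchy–Schwarz and Parseval, the total variation distance for this coin is at most $\big(\sum_{l>d}\binom slM^{2l}\big)^{1/2}$.

Since $s\sim\mathrm{Bin}(t,1/(Gk))$, for $l>d$ we have
$$\mathbb E\binom slM^{2l}\le\frac1{l!}\Big(\frac{tM^2}{Gk}\Big)^l\le\frac1{l!}\Big(\frac d{4e}\Big)^l\le4^{-l}.$$
By Jensen's inequality, each coin contributes at most $2^{-d}$ on average. The total is at most $k2^{-d}\le1/8$, as claimed.

**Cost.** Fix a path pair as input. Run the verifier until it halts or asks for a $(t+1)$-st entry. If it outputs an endpoint $x_{h-1+\beta'}$, guess $\beta'$. Otherwise guess $0$.

By the claim, this guess differs from $\beta$ with probability at least $7/16$. It can differ only if the verifier is wrong or reads more than $t$ entries. By (5), the latter has probability at least $7/16-1/10>1/3$, conditioned on $\omega\in\Pi$. Finally, $\delta_d=\Omega(1/d)$ and $d=O(\log\kappa)$ give
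$$t+1\ge\frac{Gk\,d\,\delta_d^2}{4e\cdot360^2\epsilon^2}=\Omega\Big(\frac U{\epsilon^2\log\kappa}\Big).\qquad∎$$

## C Construction of Safe Partial Plans

Write $\partial(X)$ for the total capacity of the arcs leaving a vertex set $X$. This function is submodular. Gale's theorem (1957) states that a demand $d$ is routable if and only if $d(X)\le\partial(X)$ for every $X$.

*Proof of Lemma 6.2.* Add a source with an arc of capacity $h_x$ to every vertex $x\ne b$. Compute a maximum flow to $b$ that uses no arc leaving $b$. Let $Z\not\ni b$ be the set of original vertices on the source side of a minimum cut.

Lower the capacity of each arc entering $b$ to its flow. These capacities now sum to at most $|h|$. Let $\partial'$ be the new cut function of the original graph.

Arcs from $Z$ to $b$ were saturated, so $\partial'=\partial$ on subsets of $Z$. The flow is still feasible, so $Z$ still gives a minimum cut. Equivalently, $Z$ minimizes $\partial'(X)-h(X)$ over sets $X\not\ni b$.

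Let $d\le h$ be routable under the old capacities. If $b\in X$, then $\partial'(X)=\partial(X)\ge d(X)$. If $b\notin X$, submodularity and the minimality of $Z$ give
$$\begin{aligned}\partial'(X)&\ge\partial'(X\cap Z)+\partial'(X\cup Z)-\partial'(Z)\\&\ge\partial(X\cap Z)+h(X\setminus Z)\ \ge\ d(X).\end{aligned}$$
By Gale's theorem, $d$ remains routable. ∎

*Proof of Theorem 6.1.* Introduce a symbol $\bot$ for rejection. An **assignment** $S$ distributes the mass of each row $r$ over $A_r\cup\{\bot\}$. Its loads are $\ell_i=\sum_rS(r,i)$. It is optimal for $v$ if it minimizes $\ell_\bot$ subject to $\ell_i\le v_i$ for every token.

This is the relaxed OTLP. It is a max-flow problem in which $\ell_i$ is the flow from the source to token $i$. The accepted part of any plan defines a feasible assignment. Hence, matching the rejected mass of an optimal assignment to the unused capacities $v_i-\ell_i$, in any way, gives an optimal plan.

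Compute an optimal assignment $S$ for $v$, with loads $\ell$. Let $v'$ be any vector as in the theorem. The objects $R$, $K$ and $F$ below will not depend on $v'$.

**Step 1: no load needs to fall by much.** Move $(\ell_i-v'_i)_+\le\eta_i$ of the mass at each token $i$ to $\bot$. The result is feasible for $v'$. Augment it along shortest paths to an optimal assignment $S'$ for $v'$, with loads $\ell'$. These paths never return to the source, so they never lower a token's load.

Conversely, $S'$ becomes feasible for $v$ after rejecting mass at most $\sum_i(v'_i-v_i)_+=\sum_i(v_i-v'_i)_+\le|\eta|$. Since $S$ is optimal for $v$, we conclude that
$$\ell_i-\ell'_i\le\eta_i\quad(i\in\mathcal V),\qquad \ell_\bot-\ell'_\bot\le|\eta|.\tag{6}$$

**Step 2: a common reserve.** Form a directed graph whose vertices are $\mathcal V\cup\{\bot\}$ and the **cells** $(r,i)$ with $S(r,i)>0$. For each cell, add the arc $i\to(r,i)$, and the arcs $(r,i)\to j$ for $j\in A_r\cup\{\bot\}$ with $j\ne i$. Give all these arcs capacity $S(r,i)$.

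A flow with zero net outflow at the cells describes moving mass within rows. If its demand is $d$, the resulting assignment has loads $\ell-d$. Every assignment arises in this way, by moving the surplus in each row to the deficient entries of that row. Thus $d=\ell-\ell'$, extended by zero on the cells, is routable.

Give weight $h_i=\eta_i$ to each token, $h_\bot=|\eta|$ to $\bot$, and zero to each cell. Then $|h|=2|\eta|$, and $d\le h$ by (6). Apply Lemma 6.2 in turn to the $V+1$ vertices of $\mathcal V\cup\{\bot\}$.

Let $R(r,i)$ be the smaller of $S(r,i)$ and the remaining capacity out of the cell $(r,i)$, with $R=0$ elsewhere. Every arc out of a cell enters a pruned vertex, so
$$|R|\le2(V+1)|\eta|\le3V|\eta|.$$
The demand $d$ is still routable, and a routing sends at most $R(r,i)$ through each cell. It gives an assignment $S''\ge S-R$ with loads $\ell'$. This assignment is therefore optimal for $v'$.

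**Step 3: rejected mass.** Total load is conserved, so (6) gives $\ell'_i\le\ell_i+2|\eta|$. Hence, under $S''$, the rejected mass of row $r$ and the unused capacity $v_i'-\ell_i'$ are at least
$$x_r=S(r,\bot)-R(r,\bot)\qquad\text{and}\qquad y_i=(v_i-\ell_i-3|\eta|)_+,$$
respectively. Choose a nonnegative matrix $K$ with row sums at most $x$, column sums at most $y$, and $|K|=\min\{|x|,|y|\}$. For tokens $i$, define
$$F(r,i)=S(r,i)-R(r,i)+K(r,i).$$

Extend $K$ to a full matching between the rejected mass and the unused capacity of $S''$. This gives an optimal plan of $(u,v')$ that is at least $F$, which proves property 2. Taking $v'=v$ shows that $F$ is a partial plan of $(u,v)$.

Finally, $\sum_{i\in\mathcal V}(v_i-\ell_i)=\ell_\bot$, so $|y|\ge\ell_\bot-3V|\eta|$. Also $|x|=\ell_\bot-\sum_rR(r,\bot)$. Therefore $|u|-|F|\le|R|+3V|\eta|\le6V|\eta|$, which proves property 1. ∎

## D Analysis of Deferred Resolution

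Here, we prove Theorem 6.3. For the analysis, generate all $T$ tuples in advance. They are i.i.d., and jointly independent of the position $r$ of the real draft.

**Losslessness.** Condition on the tuples and on $r$. By induction on the block size, the algorithm reaches $B\ni r$ with probability $u_B(r)$. It thus returns $i$ at $B$ with probability $F_B(r,i)$, and its output has law $P_{[T]}(r,\cdot)$.

The matrix $P_{[T]}$ has unit row sums and column sums $Tp$. Averaging over $r$ shows that $Y\sim p$, and that the acceptance rate is $\mathbb E\,\mathrm{val}(P_{[T]})/T$.

**Acceptance.** Call a matrix **tight** if it is supported on entries with $g_{H^*}(A_r,i)=0$. Here $H^*$ belongs to the true draft distribution and is unknown to the algorithm. As in (1), every plan $C$ of an instance $(u,v)$ satisfies
$$\mathrm{val}(C)=v(H^*)+\sum_{r:A_r\not\subseteq H^*}u_r-\sum_{r,i}C(r,i)\,g_{H^*}(A_r,i).$$
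Consequently, **if an instance has a tight plan, then its optimal plans are exactly its tight plans**.

Let $\pi^*(i\mid\omega)$ be a true OT. The matrix $C_B^*(r,i)=\pi^*(i\mid\omega_r)$, for $r\in B$, is tight and has unit row sums. Let $c_B$ be its column sums. Each $c_B(i)$ is a sum of $|B|$ independent variables in $[0,1]$, each of mean $p(i)$. The lower-tail Chernoff bound gives
$$\Pr\big[c_B(i)<|B|p(i)-\eta_B(i)\big]\le e^{-\lambda}.$$
Let $\mathcal E$ be the event that $c_B\ge|B|p-\eta_B$ for every dyadic block. There are fewer than $2T$ blocks, so $\Pr[\mathcal E^c]\le2TVe^{-\lambda}=\epsilon/2$.

We claim that on $\mathcal E$, every block $B\ne[T]$ has a tight matrix $D_B\ge P_B$ with unit row sums and column sums $c_B$. We use induction on $|B|$. Let $D_B^0$ stack the matrices of the two halves of $B$, with $D_B^0=C_B^*$ if $|B|=1$. Then $D_B^0-P_B^0$ is a tight plan of $(u_B,v'_B)$, where
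$$v'_B=v_B+c_B-|B|p\ \ge\ v_B-\eta_B.$$
By Theorem 6.1, some optimal plan of this instance is at least $F_B$. That plan must be tight. Adding $P_B^0$ to it gives $D_B$ and proves the claim.

At the root $B=[T]$, define $D_B^0$ and $v'_B$ in the same way. The matrices $D_B^0$ and $C_B^*$ are tight with equal marginals, so they have equal value. Moving mass $\frac12\|v'_B-v_B\|_1$ between columns turns $D_B^0-P_B^0$ into a plan of $(u_B,v_B)$, and $F_B$ is at least as good as this plan. Including the failure event,
$$\mathrm{val}(P_{[T]})\ge\mathrm{val}(C^*_{[T]})-\tfrac12\|c_{[T]}-Tp\|_1-T\,\mathbf 1[\mathcal E^c].$$

Now $\mathbb E\,\mathrm{val}(C^*_{[T]})=T\alpha^*$. Also $\mathrm{Var}\,c_{[T]}(i)\le Tp(i)$, so $\mathbb E\|c_{[T]}-Tp\|_1\le\sqrt{TV}\le\epsilon T$. The acceptance rate is therefore at least $\alpha^*-\epsilon$.

**Cost.** A block of size $t<T$ leaves mass at most $6V|\eta_B|\le6V\sqrt{2tV\lambda}$ unassigned. Given that $r$ lies in this block, it is uniform in it. Hence $\Pr[N>t]\le9\sqrt{V^3\lambda/t}$. For $t\ge T$, this probability is zero.

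Each draft takes $n$ queries, and caching limits the total to $2V^{n-1}$. Since $N\le T<2V/\epsilon^2$, the number of queries is at most $n\min\{N,2m\}$. Summing over powers of two,
$$\mathbb E\min\{N,2m\}\le1+\sum_{t=2^j<2m}t\Pr[N>t]=O\big(\sqrt{V^3m\lambda}\big).$$
The left side is also at most $2m$. As $\lambda=O(\log(V/\epsilon))$, the cost is $O(n\Gamma)$. ∎

## E Proofs of the Main Theorems

*Proof of Theorem 4.1.* For $\epsilon>0$, the upper bound is Theorem 6.3. For $\epsilon=0$, read the whole drafter and solve the OTLP.

If $\epsilon\le V^{-n}$, then $m=V^{n-1}$ and $\log(V/\epsilon)\le2\log(1/\epsilon)$. Theorem 5.2 then gives the lower bound $\Omega_n(\Gamma)$.

For general $\epsilon\le\epsilon_0$, set
$$\epsilon_0=1/\kappa_0,\qquad U=\lfloor\epsilon_0^2V/2\rfloor,\qquad \epsilon'=\max\big\{\epsilon,\sqrt{U/J}\big\}.$$
Take $V_0\ge2^{14}$ large enough that $U\ge\kappa_0$. Since $J\ge V/2$, we have $\epsilon'\le\epsilon_0$. An $\epsilon$-accurate verifier is $\epsilon'$-accurate, so Theorem 5.3 applies with $U$, $\epsilon'$ and $\kappa=\min\{U,1/\epsilon'\}$.

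Put $m'=U/\epsilon'^2=\min\{U/\epsilon^2,J\}=\Omega_n(m)$. The cost is at least
$$\Omega\Big(\frac{\kappa\epsilon'm'}{\log V}\Big)=\Omega\Big(\frac{\min\{m',\sqrt{U^3m'}\}}{\log V}\Big)=\Omega_n\Big(\frac{\min\{m,\sqrt{V^3m}\}}{\log V}\Big).$$
When $\epsilon>V^{-n}$, we have $\log(V/\epsilon)\le(n+1)\log V$, so this is $\Omega_n(\Gamma/\log^{3/2}V)$. ∎

*Proof of Theorem 4.2.* Use the same application of Theorem 5.3. Conditioned on $\omega\in\Pi$, the verifier makes $\Omega_n(m/\log V)$ queries with probability at least $1/3$. This bounds its maximum number of queries.

The event $\omega\in\Pi$ is independent of the table and of the verifier's coins. For an oblivious verifier, these determine all queries. The same probability bound therefore holds without conditioning, which bounds its expected cost. ∎
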